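# Multi-Object Tracking with Few Splits: A Randomized Fixed-Parameter Algorithm, and W[1]-Hardness When Merges Are Added

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking objects that never divide is a flow problem, while tracking objects that may divide is NP-hard. A movie can show thousands of objects but only a few divisions, so we ask: (1) Can the exponential cost be charged to the divisions alone? (2) Does the answer change if objects also merge? For a tracking graph $G$ with integer weights of absolute value at most $W$, we give a randomized algorithm that finds the best tracking with at most $k$ splits and no merges in time $2^k(|G|W)^{O(1)}$, for any number of objects and frames. Allowing $m\le k$ merges multiplies this bound by $|V|^m$. The problem is then W[1]-hard in $k+m$, even with five frames, 0/1 weights, and no track that both splits and merges. The algorithm rests on an identity in characteristic two, which reduces a multilinear coefficient in $n+k$ variables to a Jacobian determinant in only $k$ variables.

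## 1 INTRODUCTION

In *multi-object tracking* (MOT), detections from consecutive frames have to be linked into tracks. If objects neither split nor merge, minimum-cost flow finds the best tracks [Wang et al., 2019]. Mihaylova et al. [2026] model splitting and merging by degree restrictions on a tracking graph. They prove that binary splits already make the problem NP-hard, and they solve it with Max-SAT. Other models of dividing cells are also NP-hard and have been approached with integer programming [Jug et al., 2016] or flow heuristics [Haubold et al., 2016].

Between the flow problem and the hard problem lies a natural parameter: the number $k$ of splits *in the solution*. Any detection might be one that divides, so guessing the splits and then computing a flow takes time $|V|^{O(k)}$. We know of no better bound in terms of $k$. Ganian et al. [2021] study the parameterized complexity of MOT, but in the lifted multicut and lifted paths models. Watel et al. [2013] study Steiner trees with few branching nodes. Multilinear sieving [Koutis, 2008, Williams, 2009, Eiben et al., 2024] finds a binary tree in time exponential in its number of nodes [Chandrasekaran et al., 2021], but a tracking may use almost every node of the graph.

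The closest algorithms find a bipartite perfect matching that meets $k$ prescribed edge classes [Marx and Pilipczuk, 2014, Gutin et al., 2013, Lassota et al., 2022]. For disjoint classes, this is a special case of our problem in which one daughter of each split is one of $k$ nodes known in advance (Appendix C). In general, a split ties together three unknown edges. The related task of choosing $k$ triples that are feasible in a linear delta-matroid is W[1]-hard [Eiben et al., 2025].

We show that splits have enough structure to avoid this hardness, and that splits and merges together do not. Our contributions are as follows. All tracking algorithms are randomized, and "poly" stands for a polynomial in the graph size and the largest absolute integer weight.

1. MOT with at most $k$ splits and no merges is solvable in time $2^k\cdot\mathrm{poly}$. With $k$ splits and $m$ merges, the time is $2^{\max\{k,m\}}|V|^{\min\{k,m\}}\cdot\mathrm{poly}$.
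2. With both kinds of event, the problem is W[1]-hard in $k+m$, even if no track contains both kinds.
3. Over a sufficiently large field of characteristic two, the coefficient of $x_1\cdots x_{n+k}$ in a product of $n$ polynomials without constant terms can be computed with $2^k$ times polynomially many operations.
4. Given a tracking with any number of binary divisions, the best way to add up to $k$ divisions can be found in time $2^k\cdot\mathrm{poly}$, and so can the best way to remove up to $k$. Deciding whether an exchange of up to $k$ divisions improves the tracking is W[1]-hard.

Sections 2 and 3 fix notation and define the problem. Section 4 proves the first three results, and Section 5 turns to movies with many divisions.

## 2 BACKGROUND

**Graphs.** For a directed graph $G=(V,E)$, let $|G|=|V|+|E|$. For $F\subseteq E$, we write $\deg^-_F(v)$ and $\deg^+_F(v)$ for the numbers of edges of $F$ that enter and leave $v$. A node is *active* if some edge of $F$ touches it.

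**Parameterized complexity.** A problem is *fixed-parameter tractable* (FPT) in $k$ if inputs of length $N$ can be solved in time $g(k)N^{O(1)}$ for a computable function $g$. A W[1]-hard problem is not FPT unless $k$-Clique is [Cygan et al., 2015].

**Polynomials.** We write $[M]f$ for the coefficient of the monomial $M$ in $f$. Polynomials are given by arithmetic circuits with addition and multiplication gates. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$ [Cygan et al., 2015]. In characteristic two, the permanent equals the determinant, and $(a+b)^2=a^2+b^2$.

## 3 PROBLEM DEFINITION

We use the model of Mihaylova et al. [2026], describing a subgraph by its edges and allowing weights of either sign.

**Definition 1 (Tracking Instance).** *An instance consists of a directed acyclic graph $G=(V,E)$ with a source $s$ and a sink $t$, integer weights $w:E\to[-W,W]$ with $W\ge1$, and sets $I(v),O(v)\subseteq\{0,\dots,|V|\}$ for each* inner *node $v\in V^\circ=V\setminus\{s,t\}$. A set $F\subseteq E$ is* feasible *if every active inner node satisfies $\deg^-_F(v)\in I(v)$ and $\deg^+_F(v)\in O(v)$.*

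Inactive nodes are discarded detections. The *tracks* of $F$ are its connected components after $s$ and $t$ are deleted. An instance is *one-to-many* (O2M) if $I(v)=\{1\}$ for all inner nodes.

**Definition 2 (Splits and Merges).** *The numbers of splits and merges of $F$ are, respectively,*

$$\sum_{v\in V^\circ}\max\{\deg^+_F(v)-1,0\}\qquad\text{and}\qquad\sum_{v\in V^\circ}\max\{\deg^-_F(v)-1,0\}.$$

A division into two daughters is thus one split. Edges at $s$ and $t$ are unrestricted, so any number of objects may appear and disappear.

**Definition 3 ($(k,m)$-MOT).** *Given an instance and budgets $k$ and $m$, find a feasible set of maximum weight among those with at most $k$ splits and at most $m$ merges.*

In our constructions, weights that are not specified are $0$, and degree restrictions that are not specified are $\{1\}$.

## 4 THEORETICAL RESULTS

### 4.1 THE ALGORITHM

The case $k=m=0$ is a flow problem, and the case $m=0$ with unbounded $k$ is NP-hard [Mihaylova et al., 2026]. Our main result interpolates between them.

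**Theorem 1.** *A randomized algorithm solves $(k,m)$-MOT with probability at least $2/3$ in time*

$$2^{\max\{k,m\}}\,|V|^{\min\{k,m\}}\,(|G|W)^{O(1)}$$

*and space $(|G|W)^{O(1)}$.*

**Corollary 1.** *O2M-MOT with at most $k$ splits is solvable in randomized time $2^k(|G|W)^{O(1)}$. For nonnegative rational weights and input length $N$, a $(1-\varepsilon)$-approximation can be found in randomized time $2^k(N/\varepsilon)^{O(1)}$.*

The first statement is the case $m=0$, and the second follows by rounding (Appendix B). The theorem relies on the following lemma, whose point is that the exponent is $k$ rather than $n+k$.

**Lemma 1.** *Let $\mathbb F$ be a field of characteristic two with at least $2n+1$ elements. Let $f_1,\dots,f_n\in\mathbb F[x_1,\dots,x_{n+k}]$ have zero constant terms and be given by a circuit of size $C$. Then*

$$[x_1\cdots x_{n+k}]\;f_1\cdots f_n$$

*can be computed deterministically with $2^k(n+k+C)^{O(1)}$ field operations, storing $(n+k+C)^{O(1)}$ field elements.*

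For $k=0$, this coefficient is the determinant that is used to detect bipartite perfect matchings [Lovász, 1979]. For $n=1$, it can be computed by the inclusion–exclusion sieve [Björklund et al., 2017]. The identity (1) below resembles Lagrange–Good inversion [Good, 1960, Abdesselam, 2003]. Its proof uses a characteristic-two form of the translation invariance of Berezin's integral [Berezin, 1966]. We have not seen it used as an algorithm.

*Proof of Lemma 1.* Rename the last $k$ variables $u=(u_1,\dots,u_k)$, and write $x=(x_1,\dots,x_n)$ and $f=(f_1,\dots,f_n)$. Let $J(x,u)=(\partial f_i/\partial x_j)_{i,j\le n}$ and $A=J(0,0)$. Let $\mathfrak m$ be the ideal of $\mathbb F[u]$ generated by $u_1,\dots,u_k$. Until the last step, assume that $A$ is invertible.

*Step 1: Solve $f=0$ for $x$.* Define vectors of polynomials in $u$ by

$$\varphi^{(0)}=0,\qquad \varphi^{(r+1)}=\varphi^{(r)}+A^{-1}f(\varphi^{(r)},u).$$

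We claim that $\varphi^{(r)}$ has entries in $\mathfrak m$ and that $f(\varphi^{(r)},u)$ has entries in $\mathfrak m^{r+1}$. This holds for $r=0$ because $f(0,0)=0$.

If it holds for $r$, then $\delta=A^{-1}f(\varphi^{(r)},u)$ has entries in $\mathfrak m^{r+1}$, and $J(\varphi^{(r)},u)\equiv A\pmod{\mathfrak m}$. Taylor expansion gives

$$f(\varphi^{(r)}+\delta,u)\equiv f(\varphi^{(r)},u)+A\delta=2f(\varphi^{(r)},u)=0\pmod{\mathfrak m^{r+2}}.$$

This proves the claim. Put $\varphi=\varphi^{(k)}$.

*Step 2: Shift to the solution.* We show that

$$[x_1\cdots x_nu_1\cdots u_k]\;f_1\cdots f_n=[u_1\cdots u_k]\;\det J(\varphi,u).\tag{1}$$

Neither side changes if we work in the rings

$$R=\mathbb F[u]/(u_1^2,\dots,u_k^2),\qquad B=R[x]/(x_1^2,\dots,x_n^2).$$

In $R$, every monomial of degree greater than $k$ vanishes, so $f(\varphi,u)=0$. Moreover $\varphi_j^2=0$ in $R$, since $\varphi_j$ has no constant term and squaring is additive.

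It follows that $(x_j+\varphi_j)^2=0$ in $B$. The substitution $x_j\mapsto x_j+\varphi_j$ is therefore a well-defined $R$-algebra homomorphism from $B$ to $B$. It sends each squarefree monomial in $x$ to itself plus terms of lower degree in $x$. Hence it preserves the coefficient of $x_1\cdots x_n$, which is an element of $R$.

After the substitution, the factor $f_i$ becomes

$$\underbrace{f_i(\varphi,u)}_{=\,0}+\sum_{j}J_{ij}(\varphi,u)\,x_j+(\text{terms of degree at least 2 in }x).$$

There are $n$ factors, and each has only terms of positive degree in $x$. So only their linear parts contribute to the coefficient of $x_1\cdots x_n$. That coefficient is the permanent of $J(\varphi,u)$, which equals its determinant. Taking the coefficient of $u_1\cdots u_k$ gives (1).

*Step 3: Extract the coefficient.* For $S\subseteq\{1,\dots,k\}$, let $1_S$ be its indicator vector. Every polynomial $g(u)$ satisfies

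$$[u_1\cdots u_k]\,g=\sum_{S}\,[\lambda^k]\,g(\lambda1_S).$$

Indeed, a monomial of degree $k$ involving exactly $j$ variables is counted $2^{k-j}$ times, and this is odd only for $j=k$.

Apply this to $g=\det J(\varphi,u)$. For each $S$, run the $k$ iterations of Step 1 in $\mathbb F[\lambda]/(\lambda^{k+1})$ with $u=\lambda1_S$. Evaluate $J$ by differentiating the circuit. Compute its determinant by Gaussian elimination, for which invertible pivots exist because the matrix equals $A$ modulo $\lambda$. Each of the $2^k$ summands takes polynomial time and space.

*Step 4: Remove the assumption on $A$.* Replace each $f_i$ by $f_i+\xi x_i$. The desired coefficient becomes a polynomial in $\xi$ of degree at most $n$. The matrix $A$ becomes $A+\xi\,\mathrm{Id}$, which is singular for at most $n$ values of $\xi$. Apply Steps 1–3 at $n+1$ other values, and interpolate to $\xi=0$. □

To apply the lemma, we let each node claim a place at each of its children. A discarded detection claims its own place, which keeps any parent from using it. Each split then adds exactly one variable beyond the number of factors. The use of random labels and a weight variable is standard [Lovász, 1979, Gutin et al., 2013].

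*Proof of Theorem 1.* Reversing all edges, and exchanging $s$ with $t$ and $I$ with $O$, exchanges splits with merges. It therefore suffices to achieve time $2^k|V|^m(|G|W)^{O(1)}$. We may assume that $k,m\le|E|$. We may also assume that no restriction contains $0$; the transformation in Appendix A ensures this without increasing the number of nodes able to merge.

*Guessing the merges.* The *profile* of $F$ is the function $\gamma(v)=\max\{\deg^-_F(v),1\}$ on $V^\circ$. Its number of merges is $\mu=\sum_{v\in V^\circ}(\gamma(v)-1)$. A profile with $\mu\le m$ is a multiset of at most $m$ nodes able to merge, so there are at most $|V|^m$ profiles.

We try every such profile $\gamma$ and every $\kappa\le k$. Call $F$ *admissible* if it is feasible, has profile $\gamma$, and has exactly $\kappa$ splits. Delete all edges that enter an inner node $v$ with $\gamma(v)\notin I(v)$, since no admissible set uses them. Let $r$ be the number of remaining edges that leave $s$.

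Summing outdegree minus indegree over all nodes shows that an admissible $F$ satisfies

$$\deg^-_F(t)=\deg^+_F(s)+\kappa-\mu.\tag{2}$$

Set $\gamma(t)=r+\kappa-\mu$. If this number is negative, there is no admissible set and we skip the guess.

*The polynomial.* Give each node $v\ne s$ the variables $x_{v,1},\dots,x_{v,\gamma(v)}$, called its *slots*. With $n=|V^\circ|+r$, the total number of slots is

$$(|V^\circ|+\mu)+(r+\kappa-\mu)=n+\kappa.$$

Using further variables $y$, $y'$ and $z$, define for each edge $e$ with head $v$

$$L_e=z^{w(e)}\sum_{j=1}^{\gamma(v)}y_{e,j}\,x_{v,j}.$$

We now define $n$ factors. For an inner node $v$ with outgoing edge set $E_v$, let

$$f_v=\mathbf 1_{\gamma(v)=1}\,x_{v,1}+\sum_{\substack{S\subseteq E_v\\|S|\in O(v)}}\ \prod_{e\in S}L_e.$$

For an edge $e$ leaving $s$, let

$$f_e=L_e+\sum_{j=1}^{\gamma(t)}y'_{e,j}\,x_{t,j}.$$

Every term of every factor contains a slot, because $0\notin O(v)$. The factors have circuits of polynomial size, since the sum over $S$ is a sum of elementary symmetric polynomials in the $L_e$.

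Let $P(y,y',z)$ be the coefficient of the product of all slots in the product of all factors, in characteristic two. Expanding the product amounts to making the following choices:

- Each inner node $v$ either stays *idle* and takes its only slot, or selects a set $S$ of outgoing edges with $|S|\in O(v)$.
- Each edge leaving $s$ is either selected or *parked* in a slot of $t$.
- Each selected edge takes a slot of its head.

A choice contributes to $P$ exactly when it takes every slot once. Its monomial in $y$ and $y'$ records the whole choice, so no contributions cancel. Its exponent of $z$ is $w(F)$, where $F$ is the set of selected edges.

We claim that $F$ arises from a contributing choice if and only if $F$ is admissible.

($\Rightarrow$) An idle node has $\gamma(v)=1$ and occupies its only slot, so it is inactive. Any other inner node has $\deg^+_F(v)\in O(v)$. All its slots are taken by edges of $F$, so $\deg^-_F(v)=\gamma(v)$. This number lies in $I(v)$, since otherwise the incoming edges of $v$ would have been deleted. Thus $F$ is feasible and has profile $\gamma$.

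Each factor takes one slot, plus one more for each split at its node. As there are $n$ factors and $n+\kappa$ slots, $F$ has exactly $\kappa$ splits.

($\Leftarrow$) Let $F$ be admissible. Its inactive inner nodes have $\gamma(v)=1$, and we make them idle. Each active inner node has exactly $\gamma(v)$ incoming edges in $F$, and these fill its slots. By (2), the edges of $F$ that enter $t$ leave exactly $r-\deg^+_F(s)$ slots of $t$ free. We park the unused edges leaving $s$ there. This proves the claim.

*Evaluation.* By the claim, the largest exponent of $z$ in $P$ is the largest weight of an admissible set, and $P=0$ if there is none. All exponents of $z$ lie between $-|E|W$ and $|E|W$. The degree of $P$ in $y$ and $y'$ is at most $n+k$.

Take a field of characteristic two whose size is polynomial in $|G|W$ and exceeds $2n+1$, $2|E|W+2$ and $3(|E|+1)(n+k)$. Substitute random elements for $y$ and $y'$. Use Lemma 1 to evaluate $P$ at $2|E|W+1$ nonzero values of $z$, and interpolate. Report the largest exponent with a nonzero coefficient over all guesses.

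The reported value never exceeds the optimum. By the Schwartz–Zippel lemma, applied to one optimal guess, it equals the optimum except with probability at most $1/(3(|E|+1))$.

Finally, go through the edges and delete each one whose deletion leaves the optimum unchanged. The remaining edges form an optimal solution. This takes $|E|+1$ runs, and all of them succeed with probability at least $2/3$. □

### 4.2 SPLITS AND MERGES TOGETHER

Splitting and merging are mirror images, and Theorem 1 handles either one alone. Their combination behaves differently.

**Theorem 2.** *The decision version of $(k,m)$-MOT is W[1]-hard in $k+m$, even if all of the following hold:*

- *all weights are $0$ or $1$, and all degree restrictions are $\{1\}$ or $\{1,2\}$;*
- *the inner nodes lie in five frames, and edges between inner nodes join consecutive frames;*
- *every feasible set respects both budgets;*
- *no track of any feasible set contains both a split and a merge.*

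We reduce from *Partitioned Subgraph Isomorphism* (PSI). Its input is a pattern graph $H$ with $h$ edges and no isolated vertices, disjoint candidate sets $X_i$ for $i\in V(H)$, and sets $R_{ij}$ for $ij\in E(H)$. Each $R_{ij}$ consists of pairs with one member in $X_i$ and one in $X_j$. The question is whether there are $x_i\in X_i$ with $\{x_i,x_j\}\in R_{ij}$ for all $ij\in E(H)$. The following fact is standard (see Appendix A).

**Lemma 2.** *PSI is W[1]-hard in $h$, even if $H$ has maximum degree three.*

*Proof of Theorem 2.* The graph has three parts.

*Selectors.* For each $i\in V(H)$, add an edge $s\to a_i$. For each $x\in X_i$, add edges $a_i\to b_x$, $b_x\to b'_x$ and $b_x\to b''_x$. For each pattern edge $ij$ at $i$, add a *port* $p_{x,ij}$. Make up to two of these ports children of $b'_x$, and make the third, if there is one, a child of $b''_x$. Set $O(b_x)=O(b'_x)=\{1,2\}$.

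Since $a_i$ has at most one outgoing edge in a feasible set, at most one $b_x$ with $x\in X_i$ is active. We then call $x$ *chosen*. The selector can feed all ports of a chosen candidate, and it cannot feed the ports of any other candidate.

*Background objects.* For each port, add a path $s\to q_{x,ij}\to p_{x,ij}\to t$ whose last edge has weight $1$.

*Checks.* For each $ij\in E(H)$, add an edge $d_{ij}\to t$. For each pair $\pi=\{x,x'\}\in R_{ij}$, add a node $c_\pi$ with $I(c_\pi)=\{1,2\}$. Add the edges $q_{x,ij}\to c_\pi$ and $q_{x',ij}\to c_\pi$, each of weight $1$, and the edge $c_\pi\to d_{ij}$.

The five frames hold, in order, the nodes of type $a$; of type $b$; of types $b',b'',q$; of types $p,c$; and of type $d$.

A feasible set has at most two splits per pattern vertex, and hence at most $k=4h$ splits. For each $ij$, at most one $c_\pi$ with $\pi\in R_{ij}$ is active, because $I(d_{ij})=\{1\}$. So there are at most $m=h$ merges. A track with a merge consists of two $q$-nodes, one $c$-node and one $d$-node, and it contains no split.

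Let $Q$ be the number of ports. We claim that the PSI instance has a solution if and only if some feasible set has weight at least $Q+2h$.

($\Rightarrow$) Choose the candidates $x_i$ of a solution, and feed their ports from the selectors. For each $ij$, send $q_{x_i,ij}$ and $q_{x_j,ij}$ through $c_{\{x_i,x_j\}}$ and $d_{ij}$ to $t$. Feed every other port from its own $q$-node, and connect all ports to $t$. This set is feasible and has weight $Q+2h$.

($\Leftarrow$) The ports contribute at most $Q$, and each pattern edge contributes at most $2$. To reach $Q+2h$, all ports must be active, and for each $ij$ some $c_\pi$ with $\pi=\{x,x'\}\in R_{ij}$ must receive both of its edges. Then $q_{x,ij}$ and $q_{x',ij}$ do not feed their ports. These ports are therefore fed by the selectors, so $x$ and $x'$ are chosen. At most one candidate is chosen per pattern vertex, so the chosen candidates form a solution. □

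In this construction, splitting and merging objects never meet. They interact only through detections that either of them could have explained.

## 5 TRACKING WITH MANY DIVISIONS

Long movies can contain hundreds of divisions. We now show that often only some of them have to be counted. We use two operations.

**Opening a node.** First subdivide every edge of $G$ by a new node, putting the weight on the first half. To *open* an inner node $v$, replace it by some *in-copies* and some *out-copies*. Each in-copy inherits the incoming edges of $v$ and gets an edge to $t$. Each out-copy inherits the outgoing edges of $v$ and gets an edge from $s$. The graph stays acyclic. The subdividing nodes ensure that each original edge is used at most once, and the active ones describe an edge set of $G$ of the same weight.

**Forcing an edge.** To *force* an edge, add $2|E|W+1$ to its weight. If some solution contains all forced edges, then every optimal solution does.

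Call an inner node *confirmed* if we require its degrees to lie in $I(v)$ and $O(v)$, without the option of discarding it.

**Corollary 2.** *Suppose that $I(v)$ and $O(v)$ are intervals at all confirmed nodes, and that the budgets count only splits and merges at unconfirmed nodes. This problem reduces in polynomial time to $(k,m)$-MOT with weights of absolute value $O(|E|W)$.*

*Proof.* Open each confirmed node $v$ into $\max I(v)$ in-copies and $\max O(v)$ out-copies. Force the edges to $t$ of $\min I(v)$ in-copies, and the edges from $s$ of $\min O(v)$ out-copies. A feasible set with all forced edges realizes exactly the permitted degrees at $v$, and the copies neither split nor merge. □

This also clarifies the status of the experiments of Mihaylova et al. [2026]. In their graph $G_{\rm sat}$, every detection $d$ has edges $s\to d$ and $d\to t$ of weight zero. An unused detection can thus be added as a track of its own at no cost, so all detections can be confirmed. The construction above then leaves a flow problem. These instances are therefore solvable in polynomial time for any number of divisions. Hardness requires that starting or ending a track be penalized or restricted, as it is in their NP-hardness proof.

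Next, consider improving a given tracking $F_0$. Call an O2M instance *binary* if every $O(v)$ is $\{1\}$ or $\{1,2\}$, and let $D(F)$ be the set of inner nodes with outdegree two in $F$. A *$(k,m)$-neighbour* of $F_0$ is a feasible set $F$ with

$$|D(F)\setminus D(F_0)|\le k\qquad\text{and}\qquad|D(F_0)\setminus D(F)|\le m.$$

A neighbour may change any number of links, including the daughters of divisions that it keeps.

**Theorem 3.** *Let $F_0$ be a feasible set in a binary O2M instance.*

1. *Finding a heaviest $(k,m)$-neighbour reduces in polynomial time to $(k,m)$-MOT with weights of absolute value $O(|E|W)$. It therefore takes randomized time $2^k(|G|W)^{O(1)}$ if $m=0$, and $2^m(|G|W)^{O(1)}$ if $k=0$.*
2. *Deciding whether some $(k,m)$-neighbour is heavier than $F_0$ is W[1]-hard in $k+m$, even with 0/1 weights.*

*Proof.* For part 1, we turn the removal of a division into a merge. Open each $v\in D(F_0)$ into one in-copy $v^-$ and two out-copies $v_1^+,v_2^+$. Force the edges $v^-\to t$, $s\to v_1^+$ and $s\to v_2^+$. Add nodes $v'$ and $v''$ with $I(v')=I(v'')=\{2\}$, together with the edges

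$$v_1^+\to v',\quad v_2^+\to v',\quad v'\to v^-,\qquad s\to v'',\quad v_2^+\to v'',\quad v''\to t.$$

The graph remains acyclic, since $v^-$ leads only to $t$.

Consider a feasible set that contains all forced edges. Both $v'$ and $v''$ need $v_2^+$, so at most one of them is active. This leaves three cases:

- If neither is active, $v$ has indegree 1 and outdegree 2 in the corresponding edge set of $G$.
- If $v''$ is active, $v$ has indegree 1 and outdegree 1.
- If $v'$ is active, $v$ is inactive.

These are exactly the permitted states of $v$, and each can be realized. The last two cost one merge each. The new instance thus counts $|D(F_0)\setminus D(F)|$ merges and $|D(F)\setminus D(F_0)|$ splits. Since $F_0$ itself yields a solution with all forced edges, part 1 follows.

For part 2, we reduce from PSI. Start with only the selectors from the proof of Theorem 2, including their ports, and add the following.

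- For each $ij\in E(H)$, add an edge $d_{ij}\to t$ of weight $1$.
- For each $\pi\in R_{ij}$, add a path $s\to o_\pi\to c_\pi$ and an edge $o_\pi\to d_{ij}$. Set $O(c_\pi)=\{1,2\}$.
- For each $\pi\in R_{ij}$ and each $x\in\pi$, add edges $c_\pi\to r_{\pi,x}$ and $p_{x,ij}\to r_{\pi,x}$, and an edge $r_{\pi,x}\to t$ of weight $1$.
- Add a path $s\to o\to g_1\to\dots\to g_h$ with $O(g_\ell)=\{1,2\}$, and an edge from $g_\ell$ to the $\ell$-th $d$-node for each $\ell$. Add an edge $o\to t$ of weight $1$.

Let $F_0$ feed every $r$-node through its $o_\pi$ and $c_\pi$, feed every $d$-node through the $g$-path, and connect all $r$-nodes and $d$-nodes to $t$. Then $F_0$ contains every edge of weight $1$ except $o\to t$, so a heavier set must contain all of them. Put $k=4h$ and $m=2h$. We claim that the PSI instance has a solution if and only if $F_0$ has a heavier $(k,m)$-neighbour.

($\Rightarrow$) Choose the candidates $x_i$ of a solution. For each $ij$ and $\pi=\{x_i,x_j\}$, drop $c_\pi$, send $o_\pi$ to $d_{ij}$, and feed the two $r$-nodes of $\pi$ from their ports. Drop the $g$-path and use $o\to t$. This adds at most $4h$ divisions, removes $2h-1$, and gains weight $1$.

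($\Leftarrow$) A heavier set contains $o\to t$, so no $g$-node is active. Each $d_{ij}$ is then fed by some $o_\pi$ with $\pi\in R_{ij}$. Hence $c_\pi$ is inactive, and both $r$-nodes of $\pi$ are fed by ports. Both members of $\pi$ are therefore chosen, and the chosen candidates form a solution. □

## 6 DISCUSSION AND CONCLUSIONS

For polynomially bounded integer weights, the exponential cost of tracking dividing objects can be confined to the number of divisions at unconfirmed detections. The same holds for merging objects. When both events occur, the exponent of $|V|$ in our algorithm depends only on the rarer one, and Theorem 2 shows that some such dependence is necessary unless the W[1]-hard problems admit randomized FPT algorithms. Theorem 3 shows the same obstacle in a model without merges, because removing a division acts like a merge.

Lemma 1 is not specific to tracking. Suppose that $n+k$ items must be partitioned among $n$ agents, each of whom lists acceptable nonempty bundles with polynomially bounded integer values. With one factor per agent and one random label per listed bundle, the lemma finds a partition of maximum value in time $2^k$ times a polynomial.

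Our results have limitations. We have not implemented the algorithm, and its polynomial factor is large, so we make no claim that it competes with Max-SAT solvers. The exact algorithm is also randomized and pseudo-polynomial in the weights. Removing either restriction while remaining FPT would do the same for Conjoining Bipartite Matching (Appendix C). That problem is FPT-equivalent to Directed Rural Postman parameterized by the number of required components [Sorge et al., 2012], and we know of no such algorithm for it.

Finally, we do not claim that the base $2$ or the exponent $\min\{k,m\}$ is optimal. Such claims usually rest on the Set Cover Conjecture or the Exponential Time Hypothesis, and recent preprints report refutations of both [Chen et al., 2026, Koana et al., 2026, OpenAI, 2026]. Our reductions use neither assumption. Whether tracking with $k$ splits is possible in time $(2-\varepsilon)^k(|G|W)^{O(1)}$ remains open.

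## References

A. Abdesselam. A physicist's proof of the Lagrange–Good multivariable inversion formula. *Journal of Physics A*, 36, 2003.

F. A. Berezin. *The Method of Second Quantization*. Academic Press, 1966.

A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Narrow sieves for parameterized paths and packings. *Journal of Computer and System Sciences*, 87, 2017.

K. Chandrasekaran, E. Grigorescu, G. Istrate, S. Kulkarni, Y.-S. Lin, and M. Zhu. The maximum binary tree problem. *Algorithmica*, 83, 2021.

L. Chen, Y. Mao, and G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. In *SODA*, 2024.

E. Eiben, T. Koana, and M. Wahlström. FPT algorithms over linear delta-matroids with applications. arXiv:2502.13654, 2025.

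R. Ganian, T. Hamm, and S. Ordyniak. The complexity of object association in multiple object tracking. In *AAAI*, 2021.

I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

G. Gutin, M. Wahlström, and A. Yeo. Parameterized rural postman problem. arXiv:1308.2599, 2013.

C. Haubold, J. Aleš, S. Wolf, and F. A. Hamprecht. A generalized successive shortest paths solver for tracking dividing targets. In *ECCV*, 2016.

F. Jug, E. Levinkov, C. Blasse, E. W. Myers, and B. Andres. Moral lineage tracing. In *CVPR*, 2016.

T. Koana, S. Kumabe, and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

I. Koutis. Faster algebraic algorithms for path and packing problems. In *ICALP*, 2008.

A. Lassota, A. Łukasiewicz, and A. Polak. Tight vector bin packing with few small items via fast exact matching in multigraphs. arXiv:2203.10077, 2022.

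L. Lovász. On determinants, matchings, and random algorithms. In *FCT*, 1979.

D. Marx and M. Pilipczuk. Everything you always wanted to know about the parameterized complexity of subgraph isomorphism (but were afraid to ask). In *STACS*, 2014.

M. Mihaylova, J. Piepenbrock, and J. Textor. Globally optimal multi-object tracking with splitting and merging. In *UAI*, PMLR 337:4514–4527, 2026.

OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

M. Sorge, R. van Bevern, R. Niedermeier, and M. Weller. A new view on Rural Postman based on Eulerian extension and matching. *Journal of Discrete Algorithms*, 16, 2012.

C. Wang, Y. Wang, Y. Wang, C.-T. Wu, and G. Yu. muSSP: Efficient min-cost flow algorithm for multi-object tracking. In *NeurIPS*, 2019.

D. Watel, M.-A. Weisser, C. Bentz, and D. Barth. Steiner problems with limited number of branching nodes. In *SIROCCO*, 2013.

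R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters*, 109, 2009.

## A NORMAL FORMS

**Removing degree zero.** Replace each inner node $v$ by a path $v_1\to v_2\to v_3$. The node $v_1$ receives the incoming edges of $v$ and has $I(v_1)=I(v)\setminus\{0\}$. The node $v_3$ receives the outgoing edges and has $O(v_3)=O(v)\setminus\{0\}$. Add $s\to v_2$ if $0\in I(v)$, and add $v_2\to t$ if $0\in O(v)$.

An active $v_2$ has exactly one predecessor and one successor. Its predecessor is $v_1$ if $v$ has a positive permitted indegree, and $s$ otherwise. The successor side is symmetric. Hence the restrictions of the new feasible sets to the original edges are exactly the old feasible sets. Weights, splits and merges are preserved.

**Proof of Lemma 2.** Multicolored Clique is PSI with a complete pattern on $\ell\ge2$ vertices, and it is W[1]-hard in $\ell$ [Cygan et al., 2015]. Replace each pattern vertex by a path of $\ell-1$ copies, each with its own copy of the candidate set. Let each copy inherit one of the original pattern edges. On the path edges, allow only pairs of copies of the same candidate. The new instance is equivalent, and its pattern has maximum degree three and $O(\ell^2)$ edges. □

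## B PROOF OF THE APPROXIMATION IN COROLLARY 1

For each edge $e^*$ of positive weight, delete all heavier edges and put $\theta=\varepsilon w(e^*)/|E|$. Solve the instance with weights $w'(e)=\lfloor w(e)/\theta\rfloor\le|E|/\varepsilon$ using Theorem 1. Return the heaviest set found that is feasible and within the budget, or the empty set if there is none.

Suppose that the optimum is positive, and let $e^*$ be a heaviest edge of an optimal set $F^*$. With probability at least $2/3$, the set $F$ found for $e^*$ satisfies

$$w(F)\ge\theta w'(F)\ge\theta w'(F^*)\ge w(F^*)-\varepsilon w(e^*)\ge(1-\varepsilon)w(F^*).$$

This is the claimed guarantee. □

## C CONJOINING BIPARTITE MATCHING AS A SPECIAL CASE

We are given a bipartite graph with sides $X$ and $Y$ of equal size, edge costs in $\{0,\dots,C\}$, and disjoint edge classes $E_1,\dots,E_k$. We seek a cheapest perfect matching that meets every class. Conjoining Bipartite Matching has this form, with each class consisting of the edges between two prescribed parts of a vertex partition.

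Add edges $s\to x$ for $x\in X$, edges $y\to t$ for $y\in Y$, and edges $\tau_i\to t$ for $i\le k$. Give all edges into $t$ the weight $|X|C+1$. For each edge $e=xy$, add a path $x\to g_e\to y$ whose first edge has weight $C-\mathrm{cost}(e)$. If $e\in E_i$, also add $g_e\to\tau_i$ and set $O(g_e)=\{1,2\}$.

Each split uses its own node $\tau_i$, so every feasible set has at most $k$ splits. Suppose that a feasible set contains all edges into $t$. Each $y$ is then fed by some $g_e$, and each $x$ has at most one child. So the active nodes $g_e$ form a perfect matching, and this matching meets every class because every $\tau_i$ is fed. Conversely, each such matching gives a feasible set with all edges into $t$.

These sets outweigh all other feasible sets, and their weight is a constant minus the cost of the matching. An optimal tracking therefore gives an optimal matching whenever one exists. □
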